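# The Exact Cost of Replacing GELU and SwiGLU by Polynomial Composition Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

The polynomial composition activations PolyReLU and PolyNorm were proposed as replacements for GELU and SwiGLU, but their expressivity was analyzed only against ReLU and polynomials. We determine how many neurons the replacement costs. For normalized GELU or SwiGLU networks of depth $L\le\ln(1/\epsilon)$ and width $K\ge\ln(1/\epsilon)$, the size that a PolyReLU or PolyNorm network needs to reach accuracy $\epsilon$ is, in the worst case,
$$\Theta\big(LK\ln\ln(1/\epsilon)\big).$$
The main result is the lower bound. It allows arbitrary depth and weights, and it covers every network built from products, divisions, square roots and ReLU. It comes from a strong direct product theorem: a network of size $U$ matches a layer of $K$ GELU or SiLU neurons to accuracy $\epsilon$ on at most a $(8\epsilon^{1/D})^K$ fraction of the inputs, where $D=2^{O(1+U/K)}$. Up to constants, this is what Taylor polynomials of degree $D$ achieve. The proof extends Strassen's degree bound from exact computation of polynomials to approximation of transcendental functions, using polynomial partitioning at many scales.

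## 1 Introduction

A basic way to compare two activation functions is to ask how many neurons of one kind are needed to imitate a network of the other kind. Zhuo et al. (2025) introduced PolyReLU and PolyNorm and made this comparison between PolyReLU and ReLU. Their experiments, however, also compete against GELU and SwiGLU, the activations of current language models. Their analysis sets these two aside on the ground that both have Taylor approximations. This leaves open what such an approximation must cost, and hence which family is more expressive at a given size.

Earlier bounds work one neuron at a time. Tang and Townsend (2026) replace an activation built from the exponential by $O((\ln\ln(1/\epsilon))^3)$ rational neurons. The exponential itself can be computed with $O((\ln\ln(1/\epsilon))^2)$ rational operations (Ahrendt, 1999). The known lower bound is $\Omega(\ln\ln(1/\epsilon))$, for a single neuron.

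Single-neuron lower bounds do not add up, because neurons can share work. Consider the activation $1/(2+x)$ on $[-1,1]$. A polynomial network needs $\Omega(\ln\ln(1/\epsilon))$ neurons for one copy, since the degree must be $\Omega(\ln(1/\epsilon))$. For $K$ copies, form $P=\prod_i(2+x_i)$, invert it by Newton's iteration starting from $3^{-K}$, and multiply by prefix and suffix products. This trick of Montgomery (1987) costs only $O(K+\ln\ln(1/\epsilon))$ neurons, so the overhead in a wide layer is constant. We prove that nothing of this kind is possible for GELU or SwiGLU.

Our contributions are as follows.

- We prove that approximating the average of $S$ GELU or SiLU neurons requires $\Omega(S\ln\ln(1/\epsilon))$ PolyReLU, PolyNorm or rational neurons, for every $S$. To our knowledge, no earlier bound excluded a constant overhead for wide networks.
- We show, using classical multipoint evaluation, that this order is attained for wide networks with any analytic activation. This includes the exact, error-function form of GELU.
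- We determine the trade-off between size, accuracy and the fraction of inputs on which a layer is reproduced. In particular, the lower bound for a layer also holds on average over the inputs.

Section 2 fixes the model, and Section 3 states the results. Section 4 discusses earlier work, and Section 5 lists what remains open. All proofs are in Appendix A.

## 2 Networks and Activation Functions

**Networks.** The input is $x\in[-1,1]^d$. Neurons are arranged in layers, and each neuron reads affine functions of the input and of all earlier layers. The outputs are affine functions of the input and the neurons. The *size* is the number of neurons, the *depth* is the number of layers, and the *width* is the size of the largest layer. Weights are arbitrary real numbers unless stated otherwise.

**PolyCom.** Fix an order $r\ge2$. The two activations of Zhuo et al. are
$$\mathrm{PolyReLU}(u)=a_0+\sum_{i=1}^r a_i\,\mathrm{ReLU}(u)^i,\qquad \mathrm{PolyNorm}(\boldsymbol u)=a_0+\sum_{i=1}^r a_i\frac{\boldsymbol u^i}{\|\boldsymbol u^i\|_2}.$$
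PolyNorm acts on a whole layer, with powers taken entrywise. In this paper a *PolyCom network* means a network with one of these two activations.

**Smooth and gated networks.** A neuron of a *$\sigma$-network* computes $\sigma(u)$ or $\sigma(u)v$, where $u,v$ are affine. GELU is $\sigma(u)=u\Phi(u)$, with $\Phi$ the Gaussian distribution function. SwiGLU is the gated neuron with $\sigma(u)=\mathrm{SiLU}(u)=u/(1+e^{-u})$.

As in Theorem 2 of Zhuo et al., we normalize the network to be imitated. A $\sigma$-network is *normalized* if, in each of its affine functions, the absolute values of the weights and the bias sum to at most 1.

**Algebraic networks.** Our lower bounds hold in a larger model. An *algebraic network* of size $U$ is a sequence of $U$ gates, each computing one of
$$uv,\qquad 1/u\ \ (u\ne0),\qquad \sqrt u\ \ (u>0),\qquad \mathrm{ReLU}(u).$$
Here $u$ and $v$ are affine functions of the input and earlier gates, and the outputs are again affine.

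A PolyCom network of size $U$ is an algebraic network of size at most $5rU$. Rational activations of bounded degree, RMSNorm and LayerNorm also cost $O(1)$ gates per neuron. A network counts as accurate only at inputs where it is defined.

Throughout, $c$, $C$ and implied constants are positive and depend only on the activation and on $r$. We write $\mu$ for the uniform probability measure on the cube.

## 3 Theoretical Analysis

### 3.1 Approximating PolyReLU Networks by GELU and SwiGLU

One direction has constant overhead. It follows from standard rescaling arguments (compare Zhang et al., 2024), and we record it for contrast.

**Theorem 1.** *Let $g$ be a PolyReLU network of size $S$. For every $\epsilon>0$ there are a GELU network and a SwiGLU network of size $O(S)$, independent of $\epsilon$, that are within $\epsilon$ of $g$ on $[-1,1]^d$.*

### 3.2 Approximating GELU and SwiGLU with PolyCom Networks

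The example $1/(2+x)$ shows that a lower bound must use more than nonlinearity. We use a quantitative form of transcendence. For a polynomial $Q$, let $\|Q\|$ be the sum of the absolute values of its coefficients.

**Definition 1 (Finite type).** A continuous $g:[-1,1]\to\mathbb R$ has *finite type* if there is an integer $\gamma\ge1$ with the following property. For every integer $m\ge2$, every real polynomial $Q(x,y)$ of degree at most $m$ with $\|Q\|=1$, and every $\delta\in(0,1/2]$, the set
$$\{x\in[-1,1]:\ |Q(x,g(x))|<\delta^{m^\gamma}\}$$
is covered by at most $m^\gamma$ intervals of length $\delta$.

An activation $\sigma:[-1,1]\to[-1,1]$ is *admissible* if it is analytic near $[-1,1]$ and both $\sigma$ and $\sigma'$ have finite type.

**Lemma 1.** *Let $g$ be analytic near $[-1,1]$ and not algebraic. Suppose that near $0$,*
$$g(x)=\lambda R(x,w(x))+ax+b,\qquad w'=P(x,w),$$
*where $\lambda\ne0$, $a$ and $b$ are real, the vector $w(0)$ is rational, and $R$ and the components of $P$ are polynomials with rational coefficients. Then $g$ has finite type.*

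*In particular, GELU, SiLU, Mish, sigmoid, $\tanh$ and $\frac12\,\mathrm{softplus}$ are admissible.*

The upper bound rests on a classical fact (Strassen, 1973; Borodin and Moenck, 1974).

**Lemma 2.** *Let $D\ge2$ be a power of two, and let $p$ be a polynomial of degree less than $D$. The map $(x_1,\dots,x_D)\mapsto(p(x_1),\dots,p(x_D))$ is computed exactly by a network with activation $u^2$, of size $O(D\ln D)$ and depth $O(\ln D)$.*

We can now give both bounds.

**Theorem 2.** *Let $\sigma$ be admissible.*

*(i) Let $g$ be a normalized $\sigma$-network of depth $L$ and width $K$. Let $0<\epsilon\le1/e$ and $n=L+\ln(1/\epsilon)$. There are a PolyReLU network and a PolyNorm network of size*
$$O\big(L(K+n)\ln n\big)$$
*and depth $O(L\ln n)$ that are within $\epsilon$ of $g$ on $[-1,1]^d$.*

*(ii) There is $\epsilon_0>0$ such that the following holds for all $S\ge1$ and $0<\epsilon\le\epsilon_0$. Every algebraic network that is within $\epsilon$ of*
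$$F_S(x)=\frac1S\sum_{i=1}^S\sigma(x_i)$$
*on $[-1,1]^S$ has size at least $c\,S\ln\ln(1/\epsilon)$.*

The function $F_{LK}$ is a normalized $\sigma$-network whose neurons read only the input, so they can be placed in $L$ layers of width $K$. The two parts therefore match.

**Corollary 2.1.** *Let $\sigma$ be admissible, let $\epsilon$ be sufficiently small, and let $L\le\ln(1/\epsilon)\le K$. Over normalized $\sigma$-networks of depth $L$, width $K$ and any input dimension, the worst-case size of the smallest $\epsilon$-accurate PolyReLU network is*
$$\Theta\big(LK\ln\ln(1/\epsilon)\big).$$
*The same holds for PolyNorm networks and for algebraic networks.*

Together with Theorem 1, this shows that GELU and SwiGLU are strictly more expressive per neuron than PolyReLU when weights are unrestricted. For wide networks, their advantage is exactly doubly logarithmic in the accuracy.

### 3.3 Approximation on a Small Fraction of the Inputs

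Uniform accuracy on a high-dimensional cube is a strong demand. One might hope to save neurons by giving up on most inputs. The next theorem shows how little this helps.

**Theorem 3.** *Let $\sigma$ be admissible and $0<\epsilon<1$. Let $f=(f_1,\dots,f_K)$ be an algebraic network of size $U$ on $[-1,1]^K$. Then*
$$\mu\Big\{x:\ \frac1K\sum_{i=1}^K|f_i(x)-\sigma(x_i)|\le\epsilon\Big\}\le\big(8\,\epsilon^{1/D}\big)^K,\qquad D=2^{C(1+U/K)}.$$
*Conversely, for every power of two $D$ with $2\le D\le K$, there is a PolyReLU network of size $O(K\ln D)$ for which this measure is at least $(c\,\epsilon^{1/D})^K$.*

Taking $\epsilon=16^{-D}$, the mean error of the layer exceeds $16^{-D}$ outside a set of measure $2^{-K}$. Hence expected error $\epsilon$ also requires $\Omega(K\ln\ln(1/\epsilon))$ neurons.

Both lower bounds follow from one geometric statement. It says that a variety cut out by quadrics in few variables cannot follow a product of transcendental curves.

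**Lemma 3.** *Let $g$ have finite type. Let $V\subset\mathbb R^N$ be the common zero set of polynomials of degree at most 2, with $\dim V\le K\le N$. Let $X_1,Y_1,\dots,X_K,Y_K$ be affine functions on $\mathbb R^N$, and let $0<\epsilon<1$. Let $A$ be the set of $\xi\in[-1,1]^K$ for which some $v\in V$ satisfies*
$$|X_i(v)-\xi_i|\le\epsilon\quad\text{and}\quad|Y_i(v)-g(\xi_i)|\le\epsilon \tag{1}$$
*for at least $3K/4$ indices $i$. Then*
$$\mu(A)\le\big(2\,\epsilon^{1/D}\big)^K,\qquad D=2^{CN/K},$$
*where $C$ depends only on $g$.*

The idea is to compare two counts. The graph of $g$ lies on no algebraic curve, so a few polynomials of degree $m$ can split it into about $m^2$ equal parts, as if it were two-dimensional. A product of $K$ such graphs then has about $m^{2K}$ parts. The variety $V$ visits only about $C^Nm^K$ of them. Once $m$ is a large power of $C^{N/K}$, it misses almost all. We repeat this argument at every scale that the accuracy allows.

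## 4 Related Work

**Simulation between activation functions.** Yarotsky (2017), Telgarsky (2017) and Boullé et al. (2020) compare ReLU networks with polynomials and rational networks. Zhang et al. (2024) simulate ReLU by many other activations with constant overhead. Zhuo et al. (2025) compare PolyReLU with ReLU.

The closest work is Tang and Townsend (2026). For activations built from $\exp$ and $\log$, including the tanh form of GELU, they obtain rational networks of size $O(LK(\ln\ln(1/\epsilon))^3)$ and a lower bound for one neuron. For wide networks, Theorem 2 lowers the exponent in the neuron count from 3 to 1, without using division. It also multiplies the lower bound by the number of neurons. Their separation in the opposite direction assumes bounded weights, so it is consistent with Theorem 1.

**Algebraic complexity.** Borwein and Borwein (1988) and Ahrendt (1999) study the number of operations needed for one value of a transcendental function. For exact computation, Strassen (1973) proved that $x_1^D,\dots,x_K^D$ need $\Omega(K\ln D)$ multiplications. Baur and Strassen (1983) extended this to their sum by differentiating the circuit, a step that we reuse. Ben-Or (1983) treated real computations with comparisons. These bounds do not apply directly here. Our target has no degree, and the approximating network need not compute any prescribed polynomial or treat the coordinates separately.

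**Geometric tools.** Polynomial partitioning is due to Guth and Katz (2015), and we count sign patterns with the bound of Barone and Basu (2012). Exploiting the roughly $m^2$ independent monomials on a transcendental curve goes back at least to Bombieri and Pila (1989). Definition 1 is a variant of the transcendence measures of Coman and Poletsky (2007). The proof of Lemma 1 combines a zero estimate with rationality of Taylor coefficients, as in Comte and Yomdin (2018) and Binyamini (2019). The new ingredient is Lemma 3 and its use as a lower bound on network size.

## 5 Conclusions

Replacing GELU or SwiGLU by PolyReLU or PolyNorm in a wide network costs a factor $\Theta(\ln\ln(1/\epsilon))$ in neurons. Extra depth, large weights, division and normalization cannot reduce this order. The result concerns representation and makes no claim about training.

Two cases remain open. For width much smaller than $\ln(1/\epsilon)$, the lower bound holds but our upper bound does not match it. Also, the hard function has as many inputs as neurons, and we do not know the cost when the input dimension is much smaller than the size.

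## References

- T. Ahrendt. Fast computations of the exponential function. *STACS*, LNCS 1563, 1999.
- S. Barone and S. Basu. Refined bounds on the number of connected components of sign conditions on a variety. *Discrete Comput. Geom.* 47, 2012.
- W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.
- M. Ben-Or. Lower bounds for algebraic computation trees. *STOC*, 1983.
- G. Binyamini. Density of algebraic points on Noetherian varieties. *Geom. Funct. Anal.* 29, 2019.
- E. Bombieri and J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.* 59, 1989.
- A. Borodin and R. Moenck. Fast modular transforms. *J. Comput. System Sci.* 8, 1974.
- J. M. Borwein and P. B. Borwein. On the complexity of familiar functions and numbers. *SIAM Review* 30, 1988.
- A. Bostan, G. Lecerf and É. Schost. Tellegen's principle into practice. *ISSAC*, 2003.
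- N. Boullé, Y. Nakatsukasa and A. Townsend. Rational neural networks. *NeurIPS*, 2020.
- D. Coman and E. Poletsky. Transcendence measures and algebraic growth of entire functions. *Invent. Math.* 170, 2007.
- G. Comte and Y. Yomdin. Zeroes and rational points of analytic functions. *Ann. Inst. Fourier* 68, 2018.
- A. Gabrielov. Multiplicity of a zero of an analytic function on a trajectory of a vector field. In *The Arnoldfest*, Fields Inst. Commun. 24, 1999.
- L. Guth and N. H. Katz. On the Erdős distinct distances problem in the plane. *Ann. of Math.* 181, 2015.
- P. L. Montgomery. Speeding the Pollard and elliptic curve methods of factorization. *Math. Comp.* 48, 1987.
- V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.* 20, 1973.
- M. Tang and A. Townsend. Rational neural networks have expressivity advantages. *ICML*, 2026. arXiv:2602.12390.
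- M. Telgarsky. Neural networks and rational functions. *ICML*, 2017.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
- S. Zhang, J. Lu and H. Zhao. Deep network approximation: beyond ReLU to diverse activation functions. *JMLR* 25, 2024.
- Z. Zhuo, Y. Wang, Y. Zeng, X. Li, X. Zhou and J. Ma. Polynomial composition activations: unleashing the dynamics of large language models. *ICLR*, 2025. arXiv:2411.03884.

## Appendix A: Omitted Proofs

We repeatedly use the following fact, which is proved by induction over the layers. If the continuous operations of a fixed network are replaced by locally uniformly convergent approximations, then all values in the network converge uniformly on the cube.

### A.1 Proof of Theorem 1

Let $\sigma$ be GELU or SiLU. Then $\sigma(\lambda u)/\lambda\to\mathrm{ReLU}(u)$ uniformly as $\lambda\to\infty$. Since $\sigma(0)=0$ and $\sigma''(0)\ne0$, we also have
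$$\frac{\sigma(\lambda u)+\sigma(-\lambda u)}{\lambda^2\sigma''(0)}\to u^2\qquad(\lambda\to0)$$
locally uniformly. A product costs two squares, because $4uv=(u+v)^2-(u-v)^2$. A PolyReLU neuron consists of one ReLU and $r-1$ products, so $4r$ neurons with activation $\sigma$ approximate it arbitrarily well. For SwiGLU, set every gating factor equal to 1. ∎

### A.2 Proof of Lemma 1

We use the following zero estimate.

**Lemma A.1 (Gabrielov, 1999).** *Fix a polynomial vector field on $\mathbb C^\ell$ and a point at which it is nonzero. If a polynomial of degree at most $p$, where $p\ge1$, does not vanish identically on the trajectory through that point, then its restriction to the trajectory vanishes there to order $O(p^{2\ell})$.*

*Proof of Lemma 1.* Fix $m\ge2$ and $Q$ as in Definition 1, and put $h(x)=Q(x,g(x))$. The constant $C$ depends only on $g$ and may grow from line to line. Choose an open rectangle $\Omega\subset\mathbb C$ containing $[-1,1]$ on which $g$ is bounded and holomorphic. Choose $\rho\in(0,1)$ with $\{|z|\le\rho\}\subset\Omega$.

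**Part 1: $h$ is not too small at some point.** Put $g_0=(g-ax-b)/\lambda$ and $\tilde Q(x,y)=Q(x,\lambda y+ax+b)$. Then $h(x)=\tilde Q(x,g_0(x))$. The substitution is invertible, so $\|\tilde Q\|\ge C^{-m}$.

The function $g_0$ is not algebraic. Apply Lemma A.1 to the vector field $(1,P)$ at $(0,w(0))$. It gives an integer $\nu\le m^C$ such that the linear map
$$T:\ G\ \longmapsto\ \Big(\frac{d^j}{dx^j}G(x,g_0(x))\Big|_{x=0}\Big)_{0\le j\le\nu}$$
is injective on polynomials $G$ of degree at most $m$.

In the monomial basis, the entries of $T$ are the values of $\partial^j(x^\alpha R^\beta)$ at $(0,w(0))$, where $\partial=\partial_x+P\cdot\nabla_w$ and $\alpha+\beta\le m$. Let $q$ be a common denominator for $w(0)$ and the coefficients of $P$ and $R$. Then $(q\partial)^j(x^\alpha(qR)^\beta)$ is an integer polynomial of degree at most $C(m+j)$. So the entries of $T$ have a common denominator of size at most $\exp(m^C)$. By Cauchy's estimate, their absolute values are at most $j!\,C^{m+j}\le\exp(m^C)$.

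Clear the denominator and choose a nonsingular square submatrix containing all columns. Its order is at most $(m+1)^2$, and its determinant is a nonzero integer. Cramer's rule gives
$$\max_{j\le\nu}|h^{(j)}(0)|\ge\exp(-m^C).$$
By Cauchy's estimate again, some $z_0$ with $|z_0|=\rho$ satisfies $|h(z_0)|\ge\exp(-m^C)$.

**Part 2: $h$ is small only near a few points.** Fix a conformal map $\varphi$ from $\Omega$ onto the unit disc. Fix $t<t'<1$ such that $|\varphi|\le t$ on $[-1,1]\cup\{|z|\le\rho\}$. On $\Omega$ we have $|h|\le M^m$ for a constant $M\ge1$. Put $H=M^{-m}\,h\circ\varphi^{-1}$ and $\zeta_0=\varphi(z_0)$. Then $|H|\le1$ and $|H(\zeta_0)|\ge e^{-\Lambda}$, with $\Lambda=m^C$.

Let $\zeta_1,\dots,\zeta_Z$ be the zeros of $H$ in $\{|\zeta|\le t'\}$, with multiplicity, and let
$$\mathcal B(\zeta)=\prod_{j=1}^Z\frac{\zeta-\zeta_j}{1-\bar\zeta_j\zeta}.$$
The maximum principle gives $|H/\mathcal B|\le1$. At $\zeta_0$, each factor of $\mathcal B$ has modulus at most $(t+t')/(1+tt')<1$. Hence $Z\le C\Lambda$.

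The function $-\ln|H/\mathcal B|$ is nonnegative and harmonic on $\{|\zeta|<t'\}$, and it is at most $\Lambda$ at $\zeta_0$. By Harnack's inequality it is at most $C\Lambda$ on $\{|\zeta|\le t\}$. Since $\varphi^{-1}$ is Lipschitz on $\{|\zeta|\le t'\}$, we obtain
$$|h(x)|\ge e^{-C\Lambda}\prod_{j=1}^Z c\,|x-\varphi^{-1}(\zeta_j)|\qquad(x\in[-1,1]).$$
Remove the $Z$ intervals of length $\delta$ centred at the points $\operatorname{Re}\varphi^{-1}(\zeta_j)$. Elsewhere, $|h|\ge e^{-C\Lambda}(c\delta/2)^Z$. For a large enough constant $\gamma$, this is at least $\delta^{m^\gamma}$, and $Z\le m^\gamma$. So $g$ has finite type.

**Part 3: the listed activations.** We have
$$\mathrm{GELU}(x)=\frac x2+\frac{xw_1}{\sqrt{2\pi}},\qquad w_1'=w_2,\quad w_2'=-xw_2,\quad w(0)=(0,1).$$
The other activations have the required form as follows.

- The sigmoid $s$ satisfies $s'=s-s^2$ with $s(0)=1/2$, and $\mathrm{SiLU}=xs$.
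- Softplus is $\ln2+w$, with $w'=s$ and $w(0)=0$.
- Mish is $xw$, with $w'=(1-w^2)s$ and $w(0)=3/5$.
- The function $\tanh$ solves $w'=1-w^2$ with $w(0)=0$.

Their derivatives have the same form, with $R$ replaced by $\partial R$.

It remains to exclude algebraic relations. Let $g$ be one of these functions or its derivative, with $\tanh$ replaced by $1+\tanh$. Then $g$ is analytic on $\mathbb R$, is not identically zero, and decays at least exponentially as $x\to-\infty$. A relation $\sum_jc_j(x)g(x)^j=0$ with polynomial coefficients would hold on all of $\mathbb R$. After dividing by a power of $g$, we may assume $c_0\ne0$. The relation then forces the polynomial $c_0$ to tend to zero at $-\infty$, which is impossible. ∎

### A.3 Proof of Lemma 2

We recall the transposed algorithm of Bostan et al. (2003), in order to check the depth. Affine operations are free. So two polynomials of degree at most $t$ can be multiplied with $2t+1$ products in one layer, by evaluation and interpolation.

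For each dyadic block $I\subset\{1,\dots,D\}$, put $P_I(T)=\prod_{i\in I}(1-x_iT)$. Computing all $P_I$ from the leaves upward takes $O(D)$ products at each of $\log_2D$ levels.

Let $P$ be the polynomial at the root. Newton's iteration $W\leftarrow W(2-PW)$, with the truncation order doubled at each step, gives $1/P$ modulo $T^D$. This takes $O(D)$ products and depth $O(\ln D)$.

Write $p(x)=\sum_{j<D}p_jx^j$. Define the linear functional $\mathcal L(\sum_jc_jT^j)=\sum_{j<D}p_jc_j$, and set
$$v_{I,j}=\mathcal L(T^j/P_I),\qquad0\le j<|I|.$$
At the root, these numbers are linear in the coefficients just computed. If $I$ has halves $I'$ and $I''$, then $1/P_{I'}=P_{I''}/P_I$. Therefore
$$v_{I',j}=\sum_{l=0}^{|I''|}\big([T^l]P_{I''}\big)\,v_{I,j+l}.$$
These are coefficients of one product of polynomials of degree at most $|I|$. So each level of the downward pass takes $O(D)$ products.

At a leaf, $v_{\{i\},0}=\mathcal L(1/(1-x_iT))=p(x_i)$. Replacing every product by two squares finishes the proof. ∎

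### A.4 Proof of Lemma 3

**Lemma A.2 (Barone and Basu, 2012).** *Let $V\subset\mathbb R^N$ be defined by polynomials of degree at most $d_0$, and let its real dimension be at most $K$. The number of sign patterns in $\{-1,0,1\}^s$ taken on $V$ by $s$ polynomials of degree at most $m$ is at most*
$$\sum_{j=0}^K4^j\binom{s+1}{j}\left[\binom{N+1}{N-K+j+1}(2d_0)^{N-K}m^j\max\{2d_0,m\}^{K-j}+2(N-j+1)\right].$$

We need the case $d_0=2$, $m\ge4$ and $s=kK$. Since $\sum_{j\le K}\binom{kK+1}{j}\le(2ek)^K$ and $1\le K\le N$, the bound is then at most
$$C_0^N(km)^K \tag{2}$$
for an absolute constant $C_0\ge2$.

*Proof of Lemma 3.* Let $\gamma$ be as in Definition 1. Let $k$ be the least positive even integer with
$$16\,k\,C_0^{N/K}\le2^{k/4}. \tag{3}$$
Then $k=O(N/K)$. Set
$$m=2^{k/2+1},\qquad Z=m^\gamma,\qquad B=2kZ\,2^k,\qquad G=2+\max|g|,$$
$$D=Z\log_2B+\log_2(mG^m)+1,\qquad s=\big\lfloor D^{-1}\log_2(1/\epsilon)\big\rfloor.$$
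We have $D\le2^{CN/K}$ and $2^{-s}\le2\epsilon^{1/D}$. Enlarging $D$ only weakens the conclusion, so it suffices to prove $\mu(A)\le2^{-sK}$.

We may assume $s\ge1$. Put $\tau=B^{-sZ}$. Since $\epsilon\le2^{-sD}$,
$$mG^m\epsilon<\tau. \tag{4}$$

**Part 1: partitioning one interval.** Let $J\subset[-1,1]$ be an interval. We claim that there are polynomials $Q_{J,1},\dots,Q_{J,k}$, of degree at most $m$ and norm 1, such that the *colour*
$$\chi_J(x)=\big(\operatorname{sign}Q_{J,j}(x,g(x))\big)_{j\le k}$$
takes each value in $\{-1,1\}^k$ on a subset of $J$ of length exactly $2^{-k}|J|$.

Suppose that the first $j-1$ polynomials divide $J$, up to a null set, into $2^{j-1}$ sign classes $E$ of equal length. On the sphere $\|Q\|=1$, consider the odd map
$$Q\longmapsto\Big(\int_E\operatorname{sign}Q(x,g(x))\,dx\Big)_E.$$
By Definition 1, the zero set of $Q(x,g(x))$ is null for every $Q\ne0$. So the map is continuous, by dominated convergence.

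The space of polynomials has dimension greater than $m^2/2>2^{j-1}$. By the Borsuk–Ulam theorem, the map has a zero. That polynomial bisects every class, and the claim follows by induction.

**Part 2: good and bad subintervals.** For $0\le t\le s$, divide $[-1,1]$ into $B^t$ equal closed intervals, which we call intervals of level $t$. An interval $J$ of level $t<s$ has $B$ children. Call a child *bad* if it contains a point $x$ with $|Q_{J,j}(x,g(x))|<\tau$ for some $j$. Otherwise call it *good*.

Apply Definition 1 with $\delta=B^{-s}$. Such points $x$ are covered by $kZ$ intervals of length $B^{-s}$. Each of these is shorter than a child, so it meets at most two children. Hence at most $2kZ=2^{-k}B$ children are bad.

By continuity, $\chi_J$ is constant on each good child and has no zero entry there. By Part 1, at most $2^{-k}B$ good children have any given colour. Thus, for every $\chi\in\{-1,0,1\}^k$,
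$$\#\{\text{children of }J\text{ that are bad, or good with colour }\chi\}\le2^{1-k}B. \tag{5}$$

**Part 3: counting boxes.** Fix a box $J_1\times\dots\times J_K$ whose sides have level $t<s$. It has $B^K$ child boxes. Consider the $kK$ polynomials
$$P_{ij}(v)=Q_{J_i,j}\big(X_i(v),Y_i(v)\big)$$
on $\mathbb R^N$. Each has degree at most $m$, so (2) bounds the number of their sign patterns on $V$.

Suppose that a child box $J_1'\times\dots\times J_K'$ contains a point $\xi\in A$. Choose $v\in V$ and a set $I$ of at least $3K/4$ indices for which (1) holds.

On $[-G,G]^2$, a polynomial of degree at most $m$ and norm 1 changes by at most $mG^m\epsilon$ when each argument changes by at most $\epsilon$. By (4),
$$\big|P_{ij}(v)-Q_{J_i,j}(\xi_i,g(\xi_i))\big|<\tau\qquad(i\in I,\ j\le k).$$
So for each $i\in I$, the side $J_i'$ is either bad, or good with colour $(\operatorname{sign}P_{ij}(v))_{j\le k}$.

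Once the sign pattern and the set $I$ are given, (5) leaves at most $B^K(2^{1-k})^{3K/4}$ possible child boxes. There are at most $2^K$ choices of $I$. The number of child boxes that meet $A$ is therefore at most
$$C_0^N(km)^K\cdot2^K\cdot B^K(2^{1-k})^{3K/4}\le\big(8k\,C_0^{N/K}2^{-k/4}\big)^KB^K\le(B/2)^K,$$
where the last step uses (3).

By induction on the level, $A$ is covered by at most $(B/2)^{sK}$ boxes of level $s$. Each has measure $B^{-sK}$. Hence $\mu(A)\le2^{-sK}$. ∎

### A.5 Proof of Theorem 2

We first attach a variety to a network.

**Lemma A.3.** *For an algebraic network with $K$ inputs and $U$ gates, there is a set $V\subset\mathbb R^{K+U}$ of dimension at most $K$, defined by polynomials of degree at most 2, with the following property. Wherever the network is defined, the vector of its inputs and gate values lies in $V$.*

*Proof.* Introduce one variable $z$ for each gate. According to the type of the gate, impose
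$$z=uv,\qquad zu=1,\qquad z^2=u,\qquad\text{or}\qquad z(z-u)=0.$$
Given the earlier variables, each equation has at most two solutions $z$. The projection of $V$ to the input space thus has finite fibres, so $\dim V\le K$. ∎

*Proof of Theorem 2(i).* Let $\alpha$ be the Lipschitz constant of $\sigma$ on $[-1,1]$, and put $\eta=\frac\epsilon2(2+\alpha)^{-L}$.

Since $\sigma$ is analytic near $[-1,1]$, its Chebyshev series converges geometrically. So a polynomial of degree $O(\ln(1/\eta))=O(n)$ is within $\eta/2$ of $\sigma$. Dividing it by $1+\eta/2$ gives a polynomial $p$ with $|p|\le1$ and $|p-\sigma|\le\eta$ on $[-1,1]$.

Replace $\sigma$ by $p$ throughout $g$. By normalization, all neuron values and affine functions in both networks stay in $[-1,1]$. Let $e_l$ be the largest error in layers $1,\dots,l$, with $e_0=0$. For a gated neuron in layer $l$,
$$|p(\tilde u)\tilde v-\sigma(u)v|\le\eta+\alpha|\tilde u-u|+|\tilde v-v|\le\eta+(1+\alpha)e_{l-1}.$$
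The same bound holds without gating. Hence $e_L\le\eta(2+\alpha)^L=\epsilon/2$, and the outputs have error at most $\epsilon/2$.

Choose a power of two $D=O(n)$ with $D\ge2$ and $D>\deg p$. Split each layer into at most $\lceil K/D\rceil$ groups of $D$ neurons, padding with zeros, and apply Lemma 2 to each group. Gating costs one more product per neuron. The result is a network with activation $u^2$, of size $O(L(K+n)\ln n)$ and depth $O(L\ln n)$.

For PolyReLU, use $u^2=\mathrm{ReLU}(u)^2+\mathrm{ReLU}(-u)^2$.

For PolyNorm, add to each layer one neuron with constant input $\lambda$. Take $a_2=\lambda^2$ and all other coefficients zero. Neuron $j$ then outputs
$$\frac{\lambda^2u_j^2}{\sqrt{\lambda^4+\sum_iu_i^4}},$$
which tends to $u_j^2$ locally uniformly as $\lambda\to\infty$. For large $\lambda$, the additional error is at most $\epsilon/2$. ∎

*Proof of Theorem 2(ii).* Let an algebraic network of size $U$ be within $\epsilon$ of $F_S$ on the cube. Put
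$$\epsilon'=4\big(2+\max_{[-1,1]}|\sigma''|\big)\sqrt\epsilon,$$
and take $\epsilon_0$ small enough that $\epsilon'<1$. In particular, $4\sqrt\epsilon<1/2$.

**Part 1: smoothing and differentiating.** Replace each $\mathrm{ReLU}(u)$ by $\frac12\big(u+\sqrt{u^2+\kappa^2}\big)$, which takes two gates. By compactness, the arguments of the original reciprocal and square-root gates are bounded away from zero on the cube. For small $\kappa>0$, the new network $f$ is therefore defined and smooth near the cube, and $|f-F_S|\le2\epsilon$ on the cube. It has at most $2U$ gates.

Compute $\nabla f$ by reverse-mode differentiation, as in Baur and Strassen (1983). Let $\bar z$ be the derivative of the output with respect to a gate $z$. The gate passes the following quantities back to its affine arguments:

- $\bar zv$ and $\bar zu$, if $z=uv$;
- $-\bar zz^2$, if $z=1/u$;
- $\bar z/(2z)$, if $z=\sqrt u$.

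Each case takes two more gates, and all accumulation is affine. So $S\nabla f$ is computed by an algebraic network of size at most $6U$.

Let $V\subset\mathbb R^N$, with $N\le S+6U$, be the variety that Lemma A.3 attaches to this network. Let $X_i$ be the $i$-th input coordinate, and let $Y_i$ be the affine function that gives the output $S\,\partial_if$.

**Part 2: finding accurate gradients.** The gradient of $f$ need not be close to that of $F_S$ everywhere. We show that most of its coordinates are close at some point near each $\xi\in[-1/2,1/2]^S$.

Put $h(x)=Sf(x)-\sum_i\sigma(x_i)$, so that $|h|\le2S\epsilon$. Let $x$ minimize $h(x)+\|x-\xi\|_2^2$ over $[-1,1]^S$. Comparing with the value at $\xi$ gives
$$\|x-\xi\|_2^2\le4S\epsilon.$$
Hence $|x_i-\xi_i|\le4\sqrt\epsilon$ for at least $3S/4$ indices $i$. For these indices $|x_i|<1$, so the partial derivative of the minimized function vanishes:
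$$S\,\partial_if(x)=\sigma'(x_i)-2(x_i-\xi_i).$$
It follows that $|x_i-\xi_i|\le\epsilon'$ and $|S\,\partial_if(x)-\sigma'(\xi_i)|\le\epsilon'$.

**Part 3: conclusion.** Apply Lemma 3 with $g=\sigma'$, $K=S$ and accuracy $\epsilon'$. By Part 2, the set $A$ contains $[-1/2,1/2]^S$, which has measure $2^{-S}$. Thus $1/2\le2(\epsilon')^{1/D}$, that is,
$$\log_2(1/\epsilon')\le2D\le2\cdot2^{C(1+6U/S)}.$$
Taking logarithms gives $U/S\ge c\ln\ln(1/\epsilon)-C$. Decreasing $\epsilon_0$ and $c$ absorbs the last term. None of these constants depends on $S$. ∎

### A.6 Proof of Theorem 3

The upper bound on the measure is trivial for $\epsilon\ge1/4$, so assume $\epsilon<1/4$. Let $V\subset\mathbb R^{K+U}$ be given by Lemma A.3. Let $X_i$ be the $i$-th input and $Y_i$ the $i$-th output.

If the mean error at $x$ is at most $\epsilon$, then at least $3K/4$ coordinates have error at most $4\epsilon$. So $x$ belongs to the set $A$ of Lemma 3, with $g=\sigma$ and accuracy $4\epsilon$. That set has measure at most
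$$\big(2(4\epsilon)^{1/D}\big)^K\le\big(8\epsilon^{1/D}\big)^K,\qquad D=2^{C(1+U/K)}.$$

For the converse, choose $\rho\in(0,1]$ and $M\ge1$ such that $\sigma$ is holomorphic and bounded by $M$ near the disc $|z|\le\rho$. Let $p$ be its Taylor polynomial of degree $D-1$ at zero. Cauchy's estimate gives
$$|p(x)-\sigma(x)|\le2M(|x|/\rho)^D\qquad(|x|\le\rho/2).$$
This is at most $\epsilon$ when $|x|\le c\,\epsilon^{1/D}$, where $c=\rho/(2M)$.

Apply Lemma 2 to $\lceil K/D\rceil\le2K/D$ groups of coordinates. This gives a PolyReLU network of size $O(K\ln D)$ that computes $p(x_1),\dots,p(x_K)$. It is $\epsilon$-accurate on a cube of measure $(c\,\epsilon^{1/D})^K$. ∎
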